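# Counting the Frontier of a Biobjective Mixed Integer Program: Line Segments versus Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nondominated frontier of a biobjective mixed integer linear program has two natural sizes: its number of line segments, and the number of integer solutions (slices) that contribute to it. We ask whether they can be computed without generating the frontier. Assume rational data, a bounded linear relaxation, and fixed numbers $k$ of integer and $m$ of continuous variables. We prove that the line segments and gaps can be counted in polynomial time. Counting the contributing slices, in contrast, is #P-complete under Turing reductions when $k\ge2$, $m\ge1$ and $k+m\ge4$, and takes polynomial time in every other case. For all fixed $k$ and $m$, these slices can be listed with polynomial delay, and their number has a fully polynomial randomized approximation scheme.

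**Keywords:** multiobjective, mixed integer programming, fixed dimension, counting complexity

## 1 Introduction

Fixing the integer variables of a biobjective mixed integer linear program (BOMIP) leaves a biobjective linear program, whose frontier is called a *slice*. The nondominated frontier (NDF) of the BOMIP is assembled from pieces of slices. A slice may enter the NDF, be interrupted by other slices, and return many times.

Perini et al. (2017) use two measures of this structure. The first is the number $n$ of nondominated line segments (NLSs). They bound the number of integer programs solved by their recursive Boxed Line Method by a linear function of $n$. The second is the number $\kappa$ of slices that meet the NDF, which their tables call nIPF. On their benchmark instances $\kappa$ is much smaller than $n$, and this motivates their Same Integer Solution enhancement. The contributing slices are also the target of the algorithm of Fallah et al. (2024). Both numbers can be exponential in the input size, even with two variables. It is therefore natural to ask whether they can be found without generating the NDF.

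For *pure* integer programs the two measures coincide, and the answer is known. De Loera et al. (2009) count the nondominated points and efficient solutions in polynomial time in fixed dimension, using the generating functions of Barvinok and Woods (2003). Adelgren et al. (2018) remark that they know of no similar fixed-dimension results for BOMIPs. The limits of generating functions were shown by Nguyen and Pak (2020): it is #P-complete to count the projection of the integer points in a difference of two polytopes in $\mathbb R^3$. The set of contributing slices is also a projection of a difference, but of a special one, and it turns out to be easy to count in some dimensions and hard in others. We are not aware of earlier work on counting either NLSs or slices.

Our contributions, all for fixed numbers $k$ of integer and $m$ of continuous variables and a bounded linear relaxation, are these.

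1. We compute $n$ and the numbers of vertical and horizontal gaps in polynomial time (Theorem 1). If slice $s$ contributes $n(s)$ segments, we can also compute $\sum_s n(s)^r$ for every fixed $r\geq1$.
2. We list the contributing slices with polynomial delay, however many segments each one has, and we approximate $\kappa$ in randomized polynomial time (Theorem 2).
3. We determine the complexity of computing $\kappa$ exactly, for every $k$ and $m$ (Theorem 3):

| | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| $k\le1$ | polynomial | polynomial | polynomial |
| $k=2$ | polynomial | polynomial | #P-complete |
| $k\ge3$ | polynomial | #P-complete | #P-complete |

The first column is due to De Loera et al. (2009). The second shows that their theorem on counting efficient solutions does not extend to integer parts once a single continuous variable is allowed, unless $\mathrm{FP}=\#\mathrm P$. The most delicate polynomial case is $(k,m)=(2,1)$. There a slice can be interrupted arbitrarily often, but we show that all except at most 47 of its interruptions are each caused by one other slice alone.

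Section 2 fixes notation. Section 3 counts line segments, and Section 4 gives the algorithms for slices. Section 5 generates hard instances, and Section 6 assembles the classification.

## 2 Definitions

We consider the BOMIP
$$\min\{z(s,y)=(z_1(s,y),z_2(s,y)) : (s,y)\in P,\ s\in\mathbb Z^k,\ y\in\mathbb R^m\},\tag{1}$$
where $z$ is linear with rational coefficients and $P$ is a rational polytope given by inequalities. We assume that (1) is feasible. The numbers $k$ and $m$ are fixed, while the number of constraints is part of the input. Data are encoded in binary.

A vector $z'$ *dominates* $z$ if $z'\le z$ and $z'\ne z$. A feasible solution is *efficient* if its image is not dominated by the image of any feasible solution. The images of the efficient solutions form the NDF, $\mathcal N$. The *slice* $N^s$ is the NDF of (1) with the integer part fixed at $s$. If nonempty, it is the graph of a continuous, convex, strictly decreasing, piecewise linear function on a closed interval, which may be a single point.

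Let $n(s)$ be the number of maximal line segments in $N^s\cap\mathcal N$. These may be open, half-open, closed, or single points. Following Perini et al. (2017), put
$$n=\sum_s n(s),\qquad S_{\mathcal N}=\{s: n(s)\ge1\},\qquad \kappa=|S_{\mathcal N}|.$$
Thus $S_{\mathcal N}$ consists of the integer parts of efficient solutions, and we call its slices *efficient*.

A *horizontal gap* is a nonempty open interval that avoids the projection of $\mathcal N$ on the $z_1$-axis and has both ends in the closure of that projection. *Vertical gaps* are defined in the same way with $z_2$. We write $\|\xi\|$ for the distance from $\xi\in\mathbb R$ to the nearest integer.

## 3 Counting Line Segments

The method has two steps. We replace the continuum by a grid that loses no information, and then count local patterns of grid points.

### 3.1 Elementary Sets

Call a set *elementary* if it is formed by unions, intersections and differences from coordinate projections of the sets of integer points of rational polytopes. The number of polytopes and their dimensions must be bounded by constants. All variables below are confined to boxes computable in polynomial time. Strict inequalities are allowed, since on integer points they can be replaced by weak ones.

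We use the following result (Barvinok and Woods 2003, Theorems 1.7 and 2.6 and Corollary 3.7): *the cardinality of an elementary set can be computed in polynomial time from the polytopes that define it.* Note that a projection of an elementary set need not be elementary.

A *tally* is a function on $\mathbb Z^k$ that is a fixed integer combination of functions $s\mapsto|\{w:(s,w)\in F\}|$ with $F$ elementary.

**Lemma 1.** *Let $f$ be a tally.*

1. *For fixed $r\ge1$, the sum $\sum_s f(s)^r$ can be computed in polynomial time.*
2. *If $0\le f\le R$ for a constant $R$, then $|\{s:f(s)\ne0\}|$ can be computed in polynomial time.*

*Proof.* If $F$ and $F'$ are elementary, so is $\{(s,w,w'):(s,w)\in F,\ (s,w')\in F'\}$. Hence $f^r$ is a tally, and its sum is a combination of cardinalities of elementary sets. For the second part, the indicator of $f(s)\neq0$ equals $1-\prod_{j=1}^R(1-f(s)/j)$, a polynomial in $f(s)$ with no constant term. ■

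### 3.2 Choice of Grid

Fix a dimension $e$, and let $\mathcal A\subset\mathbb Z^e\setminus\{0\}$ be a finite set containing the unit vectors. The hyperplanes $a^Ty=b$, for $a\in\mathcal A$ and $b\in\mathbb Z$, partition $\mathbb R^e$ into relatively open polytopes, which we call *cells*. Let $\Delta$ be the product of the absolute values of the nonzero $e\times e$ determinants formed from $\mathcal A$. It has polynomial encoding length.

**Lemma 2.** *Every vertex of a cell lies in $\Delta^{-1}\mathbb Z^e$, and every cell meets $((e+1)!\,\Delta)^{-1}\mathbb Z^e$. Suppose a set of pairs $(u,y)$ is defined by weak and strict linear inequalities with integer data, whose coefficient vectors on $y$ lie in $\mathcal A\cup\{0\}$. Then its fibre over any integer vector $u$ is a union of cells.*

*Proof.* The first claim is Cramer's rule. A cell of dimension $r$ contains the barycentre of $r+1$ affinely independent vertices, which gives the second. For integer $u$, each inequality compares some $a^Ty$ with an integer, which gives the third. ■

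We also need a simple count. Suppose that a bounded set $I\subset\mathbb R$ is a union of even integers and open intervals $(2i,2i+2)$, $i\in\mathbb Z$. Then its number of connected components is
$$|I\cap\mathbb Z|-|\{t\in\mathbb Z:\ t\in I,\ t+1\in I\}|.\tag{2}$$

### 3.3 Complexity of Counting Line Segments

**Theorem 1.** *Fix $k$, $m$ and $r\ge1$. The numbers $n$ and $\sum_s n(s)^r$, and the numbers of vertical and horizontal gaps, can be computed in polynomial time.*

*Proof.* Let
$$U=\{(s,z)\in\mathbb R^k\times\mathbb R^2:\ z\ge z(s,y)\text{ for some }y\text{ with }(s,y)\in P\}.$$
Since $m$ is fixed, Fourier–Motzkin elimination describes $U$ in polynomial time by inequalities $a^Tz\ge b^Ts+c$ with integer data and $a\ge0$. For $j=1,2$, obtain $U^j$ by making strict every inequality with $a_j>0$. Then $(s,z)\in U^j$ exactly when $z_j$ can be decreased slightly without leaving $U$. So $z$ is dominated by a solution with integer part $s$ exactly when $(s,z)\in U^1\cup U^2$. Writing subscripts for fibres,
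$$N^s=U_s\setminus(U^1_s\cup U^2_s),\qquad N^s\cap\mathcal N=U_s\setminus\bigcup_{s'\in\mathbb Z^k}(U^1_{s'}\cup U^2_{s'}).\tag{3}$$

Apply Lemma 2 in the plane, with $\mathcal A$ consisting of the unit vectors and the nonzero vectors $a$. By (3), the sets $N^s$, $N^s\cap\mathcal N$ and $\mathcal N$ are unions of cells. No point of one of these sets dominates another, so the cells are vertices and nonvertical open edges. Each such edge lies on a line $a^Tz=b$ with $b\in\mathbb Z$, where $a_2>0$ divides $\Delta$.

Now multiply $z_1$ by $2\Delta$ and $z_2$ by $2\Delta^2$. All vertices then have even abscissae, and every point of these sets with integer abscissa has integer ordinate. In particular, (2) applies to their projections on the $z_1$-axis. By (3), the sets
$$F=\{(s,z)\in\mathbb Z^{k+2}:z\in N^s\cap\mathcal N\}\qquad\text{and}\qquad \mathcal N\cap\mathbb Z^2=\Big(\mathbb Z^2\cap\bigcup_{s\in\mathbb Z^k}U_s\Big)\setminus\bigcup_{s\in\mathbb Z^k}(U^1_s\cup U^2_s)$$
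are elementary.

Define three tallies:

- $f_1(s)$ counts the points of $F_s$;
- $f_2(s)$ counts the pairs of points of $F_s$ with abscissae $t,t+1$;
- $f_3(s)$ counts the triples of points of $F_s$ with abscissae $t-1,t,t+1$ whose ordinates $u^-,u,u^+$ satisfy $u^--2u+u^+\ge1$.

By (2), $N^s\cap\mathcal N$ has $f_1(s)-f_2(s)$ components. By convexity, $f_3(s)$ counts the breakpoints of $N^s$ that are interior to these components. A component with $b$ interior breakpoints consists of $b+1$ maximal segments. Hence
$$n(s)=f_1(s)-f_2(s)+f_3(s),$$
so $n(\cdot)$ is a tally and Lemma 1 applies.

Finally, let $I$ be the projection of $\mathcal N$ on the $z_1$-axis. Every component of $I$ contains its right endpoint $t$. Indeed, a limit of points of $\mathcal N$ whose abscissae increase to $t$ is a feasible image, so it is equal to or dominated by a point of $\mathcal N$. That point must have abscissa $t$, since otherwise it would dominate points of the sequence. Consecutive components of $I$ are therefore separated by exactly one horizontal gap, and the components can be counted by (2). Exchanging the objectives gives the vertical gaps. ■

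Since $n(\cdot)$ is a tally, Lemma 1 also gives the following.

**Corollary 1.** *For fixed $k$, $m$ and $R$, the number $\kappa$ can be computed in polynomial time on instances in which every slice contributes at most $R$ NLSs.*

## 4 Counting Slices

We now work in the decision space. Let $D$ be the set of real triples $(s,y,s')$ such that $(s,y)\in P$ and some $(s',y')\in P$ satisfies
$$z(s',y')\le z(s,y),\qquad \sum_i z_i(s',y')<\sum_i z_i(s,y).\tag{4}$$
A feasible $(s,y)$ is efficient exactly when $(s,y,s')\notin D$ for all $s'\in\mathbb Z^k$. The set $D$ is convex, and Fourier–Motzkin elimination describes it in polynomial time by weak and strict inequalities. Taking a convex combination of (4) with the identity $z(\bar s,\bar y)=z(\bar s,\bar y)$ gives
$$(s,y,s')\in D,\ (\bar s,\bar y)\in P,\ 0<\lambda\le1\ \Longrightarrow\ \lambda(s,y,s')+(1-\lambda)(\bar s,\bar y,\bar s)\in D.\tag{5}$$

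Apply Lemma 2 in $\mathbb R^m$ to the descriptions of $P$ and $D$, and multiply $y$ by $(m+1)!\,\Delta$. For each integer $s$, the set $I_s=\{y:(s,y)\text{ is efficient}\}$ is a union of cells, and every cell now contains an integer point. Consequently
$$E=\{(s,y)\in\mathbb Z^{k+m}:(s,y)\text{ is efficient}\}$$
is elementary, and $S_{\mathcal N}$ is its projection on $s$.

### 4.1 Listing and Approximating

The listing below uses the bisection of De Loera et al. (2009, Theorem 7). The estimator is that of Bar-Yossef et al. (2002). It can be used here because a linear hash function costs only two extra integer variables.

**Theorem 2.** *Fix $k$ and $m$. Membership in $S_{\mathcal N}$ can be decided in polynomial time, and $S_{\mathcal N}$ can be listed with polynomial delay. Given $0<\epsilon<1$, a randomized algorithm returns a number in $[(1-\epsilon)\kappa,(1+\epsilon)\kappa]$ with probability at least $3/4$, in expected time polynomial in the input size and $1/\epsilon$.*

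*Proof.* Take a box containing all feasible $s$. Number its integer points injectively by an integer affine map $\iota$ with values in $\{0,\dots,L-1\}$. We can test in polynomial time whether $E$ has a point with $\iota(s)$ in a given interval. This decides membership, and binary search finds each successive element of $S_{\mathcal N}$.

Find a prime $\pi\in(L,2L]$ by random sampling. Choose $\alpha,\beta$ independently and uniformly from $\{0,\dots,\pi-1\}$, and put
$$h(s)=1+\big((\alpha\iota(s)+\beta)\bmod\pi\big).$$
The values $h(s)$ are pairwise independent and uniform on $\{1,\dots,\pi\}$. With integer variables $h$ and $w$, this definition reads $h-1=\alpha\iota(s)+\beta-\pi w$, $1\le h\le\pi$. So the same binary search lists $S_{\mathcal N}$ in increasing order of $Lh(s)+\iota(s)$.

List up to $T=\lceil24/\epsilon^2\rceil$ elements. If there are fewer than $T$, return their number. Otherwise return $T\pi/v$, where $v$ is the hash value of the $T$th element.

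For $0\le\theta\le\pi$, let $Z(\theta)$ count the $s\in S_{\mathcal N}$ with $h(s)\le\theta$. Its mean lies in $(\kappa\theta/\pi-1,\ \kappa\theta/\pi]$, and its variance is at most its mean. We apply Chebyshev's inequality twice.

- An estimate above $(1+\epsilon)\kappa$ implies $Z(\theta_1)\ge T$ for $\theta_1=T\pi/((1+\epsilon)\kappa)$. The mean is at most $T/(1+\epsilon)$, so this has probability at most $4/(\epsilon^2T)$.
- An estimate below $(1-\epsilon)\kappa$ implies $\theta_2<\pi$ and $Z(\theta_2)\le T-1$ for $\theta_2=(1+\epsilon)T\pi/\kappa$. The mean is between $(1+\epsilon)T-1$ and $2T$, so this has probability at most $2/(\epsilon^2T)$.

The total is at most $1/4$. ■

### 4.2 One Integer Variable or No Continuous Variables

**Proposition 1.** *If $m=0$ or $k\le1$, then $\kappa$ can be computed in polynomial time.*

*Proof.* If $m=0$ then $\kappa=|E|$, and if $k=0$ then $\kappa=1$. Let $k=1$, and suppose $(s,y,s')\in D$ for integers $s\ne s'$. Applying (5) with $(\bar s,\bar y)=(s,y)$ and $\lambda=1/|s'-s|$ shows that we may take $s'=s\pm1$. So, for integer $s$, the point $(s,y)$ is efficient exactly when
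$$(s,y)\in P\quad\text{and}\quad(s,y,s+i)\notin D\ \text{ for } i=-1,0,1.$$
For real $(s,y)$, this condition defines a union of relatively open faces of an arrangement of polynomially many hyperplanes in $\mathbb R^{1+m}$. These faces can be enumerated in polynomial time, and each projects to a point or an open interval on the $s$-axis. It remains to count the integers in a union of polynomially many intervals. ■

### 4.3 Two Integer Variables and One Continuous Variable

Let $(k,m)=(2,1)$ and write $z(s,y)=Cs+cy$. After our scaling, the vertices of cells are even integers. By (2), the number $\nu(s)$ of components of $I_s$ is therefore a tally.

Assume for now that $c$ has both a positive and a negative entry. Choose $\mu>0$ with $\mu^Tc=0$, so that $\mu^Tz(s,y)=H(s)$ depends only on $s$. For integer $s$ and $s'$, the *shadow* of $s'$ on $s$ is
$$J(s,s')=\{y:(s,y,s')\in D\}.$$
If $H(s')\ge H(s)$, the shadow is empty. Otherwise the strict inequality in (4) follows from the weak ones. Thus every nonempty shadow is a closed interval with even endpoints.

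An *interruption* of $s$ is a connected component of the union of its shadows that lies between two points of $I_s$. If $I_s\ne\emptyset$, there are $\nu(s)-1$ interruptions. Call an interruption *simple* if it equals a single shadow, and *compound* otherwise.

The next lemma uses the flatness theorem of Hurkens (1990): *for every planar convex body with no integer point in its interior, some primitive integer linear form varies by at most $1+2/\sqrt3$ over the body.*

**Lemma 3.** *Every $s$ has at most 47 compound interruptions.*

*Proof.* We may assume that the interval $\{y:(s,y)\in P\}$ has positive length. Parametrize it affinely as $y(\tau)$, $\tau\in[0,1]$, and put
$$K(\tau)=\{v\in\mathbb R^2:(s,y(\tau),s+v)\in D\}.$$
The set $\{(v,\tau):v\in K(\tau)\}$ is convex, and $\tau$ is efficient exactly when $K(\tau)$ contains no integer point. By (5),
$$v\in K(\tau),\ \tau'\in[0,1],\ 0<\lambda\le1\ \Longrightarrow\ \lambda v\in K(\lambda\tau+(1-\lambda)\tau').\tag{6}$$

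Call an interruption *left* if some efficient $\tau\le1/2$ follows it, and *right* if some efficient $\tau\ge1/2$ precedes it. Any two interruptions are separated by an efficient point, so at most one is neither left nor right. By symmetry, it suffices to show that at most 23 left interruptions are compound.

Suppose there is a left interruption, and choose an efficient $\tau^*\le1/2$ that follows all of them. Let $V$ be the finite set of integer points lying in $K(\tau)$ for some $\tau<\tau^*$. By convexity, every $w\in\operatorname{conv}V$ lies in some $K(\tau)$ with $\tau<\tau^*$. For $0<\lambda\le1/2$, the number $\tau'=(\tau^*-\lambda\tau)/(1-\lambda)$ lies in $[0,1]$, so (6) gives $\lambda w\in K(\tau^*)$. Hence
$$\Omega=\{\lambda w: 0<\lambda\le\tfrac12,\ w\in\operatorname{conv}V\}\quad\text{contains no integer point.}\tag{7}$$

In particular, $0\notin\operatorname{conv}V$. The polygon $\frac12\operatorname{conv}(V\cup\{0\})=\Omega\cup\{0\}$ thus has the origin as a vertex and contains no other integer point. If it is two-dimensional, apply the flatness theorem. Otherwise it lies on a rational line through the origin. In both cases, since $2(1+2/\sqrt3)<5$, a unimodular change of coordinates gives $|v_2|\le4$ for all $v\in V$.

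Put $V_r=\{v\in V:v_2=r\}$. From (7) we obtain three bounds.

- $|V_0|\le1$. The set $V_0$ lies on one side of the origin, and a point $(w,0)\in V$ with $|w|\ge2$ would put $(1,0)$ or $(-1,0)$ in $\Omega$.
- $|V_r|\le|r|$ for $|r|\ge2$. Otherwise $|r|^{-1}\operatorname{conv}V_r\subset\Omega$ is a segment of length at least 1 on a line $v_2=\pm1$.
- $\min\{|V_1|,|V_{-1}|\}\le2$. Otherwise $\frac14(\operatorname{conv}V_1+\operatorname{conv}V_{-1})\subset\Omega$ is a segment of length at least 1 on the line $v_2=0$.

Shadows are closed, so a compound interruption contains two that intersect. For each compound left interruption, choose a $\tau$ in it and two distinct *witnesses* in $V\cap K(\tau)$. Shadows are connected, so no point of $V$ is a witness for two interruptions. Therefore at most $1+2(2+3+4)=19$ interruptions have a witness outside $V_1\cup V_{-1}$. At most 2 have one witness in $V_1$ and the other in $V_{-1}$.

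Finally, suppose two interruptions, with chosen parameters $\tau_1<\tau_2$, have all their witnesses in $V_1$. Then $K(\tau_1)$ and $K(\tau_2)$ each contain a segment of length at least 1 on the line $v_2=1$. By convexity, so does $K(\tau)$ for every $\tau\in[\tau_1,\tau_2]$. No such $\tau$ is efficient, which is a contradiction. The same holds for $V_{-1}$. The total is at most $19+2+1+1=23$. ■

**Proposition 2.** *If $(k,m)=(2,1)$, then $\kappa$ can be computed in polynomial time.*

*Proof.* If $c\ge0$ or $c\le0$, then $I_s$ is empty, a point, or (when $c=0$) an interval. So $0\le\nu\le1$, and Lemma 1 applies.

Otherwise, let $f(s)$ count the pairs of integers $y\le y'$ such that $(s,y-1)\in E$, $(s,y'+1)\in E$, and $y,y'\in J(s,s')$ for some $s'\in\mathbb Z^2$. The last condition is a projection of the integer points of a polytope, so $f$ is a tally.

Each simple interruption $[y,y']$ gives such a pair, because $I_s$ then contains $(y-2,y)$ and $(y',y'+2)$. Conversely, take such a pair. The shadow $J(s,s')$ and the interruption containing it both have integer endpoints, contain $[y,y']$, and avoid $y-1$ and $y'+1$. So both equal $[y,y']$.

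Hence $f$ counts the simple interruptions. The tally $\nu-f$ vanishes outside $S_{\mathcal N}$. On $S_{\mathcal N}$ it equals one plus the number of compound interruptions, so it lies between 1 and 48. Lemma 1 completes the proof. ■

## 5 Instance Generation

We now construct instances whose efficient slices encode a hard counting problem. We are given an integer $L\ge1$ and congruences $j\equiv a_i\pmod{p_i}$, with $0\le a_i<p_i$, for $i=1,\dots,d$. Call $j\in\{0,\dots,L-1\}$ *covered* if it satisfies at least one of them, and let $\Gamma$ be the number of covered $j$.

Computing $\Gamma$ is #P-hard, by the encoding of Stockmeyer and Meyer (1973). Given a 3-CNF formula, assign distinct small primes to its variables and let $L$ be their product. For each prime, cover all residues other than 0 and 1. For each clause, cover the residue, modulo the product of its primes, that represents its falsifying assignment. By the Chinese remainder theorem, the formula has exactly $L-\Gamma$ satisfying assignments.

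Both constructions contain slices $A_0,\dots,A_{L-1}$ such that $A_j$ is efficient exactly when $j$ is covered. Throughout, $\delta=1/(4\max_i p_i)$. Note that $\|(j-a_i)/p_i\|<4\delta$ forces $j\equiv a_i\pmod{p_i}$.

### 5.1 Two Integer and Two Continuous Variables

As in the generator of Perini et al. (2017), the objectives are the two continuous variables, and big-$M$ constraints select the slice. Here, however, each $A_j$ approaches the NDF $d$ times, once for each congruence. Adding a rapidly bending function to enforce convexity is a device also used by Nguyen and Pak (2020).

Let $\ell=2d+1$. We define continuous functions $\psi$ and $\phi$ on $[0,\ell]$ that are affine between consecutive integers. On the $i$th *pass* $[2i-1,2i]$, the function $\psi$ runs from $-1$ to $L$ if $i$ is odd, and from $L$ to $-1$ if $i$ is even. It is constant on the remaining unit intervals. Put $\phi(0)=-1$, $\phi(\ell)=L+1$, and
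$$\phi(t)=\frac{\psi(t)-a_i}{p_i}+\frac12\quad\text{on the $i$th pass.}$$
Both functions take values in $[-1,L+1]$, so their slopes are at most $L+2$ in absolute value.

Let $M=L+3$, and let $G$ interpolate $M(\ell-t)^2$ linearly between consecutive integers. The slopes of $G$ are at most $-M$ and increase by $2M$ at each breakpoint. Hence $G\pm\phi$ and $G\pm\psi$ are convex and strictly decreasing, and each is a maximum of $\ell$ affine functions. The following is therefore a BOMIP with $O(d)$ constraints:
$$\begin{aligned}
\text{minimize}\quad&(t,u)\\
\text{s.t.}\quad&u\ge G(t)\pm(\phi(t)-w)-Mb,\\
&u\ge G(t)\pm(\psi(t)-w)+\tfrac12-\delta-M(1-b),\\
&0\le t\le\ell,\qquad u\le G(0)+M,\\
&b-1\le w\le L+1-2b,\qquad b\in\{0,1\},\quad w\in\mathbb Z.
\end{aligned}\tag{8}$$

**Proposition 3.** *Program (8) has $2L+3$ nonempty slices, and $\kappa=L+3+\Gamma$. Its NDF is connected, and every efficient slice has a nondominated point that lies on no other slice.*

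*Proof.* The constraints relaxed by $M$ are redundant. So the slices are the graphs over $[0,\ell]$ of the strictly decreasing functions
$$B_w=G+|\phi-w|\quad(-1\le w\le L+1),\qquad A_j=G+|\psi-j|+\tfrac12-\delta\quad(0\le j\le L-1).$$
The NDF is the graph of their pointwise minimum, which is continuous. Note that $\min_wB_w=G+\|\phi\|$.

Each $B_w$ is the unique minimizer at any $t$ with $\phi(t)=w$, and such a $t$ exists by continuity. If $j\equiv a_i\pmod{p_i}$, take $t$ in the $i$th pass with $\psi(t)=j$. Then $\|\phi(t)\|=1/2$, so $A_j$ is the unique minimizer at $t$.

Conversely, suppose $A_j$ is a minimizer at $t$. Then $|\psi(t)-j|+\frac12-\delta\le\|\phi(t)\|\le\frac12$. This gives $|\psi(t)-j|\le\delta$, so $t$ lies in some pass $i$. It also gives $\|(\psi(t)-a_i)/p_i\|=\frac12-\|\phi(t)\|\le\delta$. Hence $\|(j-a_i)/p_i\|\le2\delta$, and $j$ is covered. ■

### 5.2 Three Integer Variables and One Continuous Variable

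With one continuous variable, slices are parallel segments and cannot be bent. Instead we let $A_j$ show through small holes in a layer of other slices, and test the $d$ congruences at $d$ different scales. Continued fractions were used to encode arithmetic progressions, in a different way, by Nguyen and Pak (2017).

Let $Q=(L+3)/\delta$, which is an integer. Let $r_i/q_i$ be the $i$th convergent of $[0;Q,Q,\dots]$, and put $\beta=r_{d+1}/q_{d+1}\in(0,1)$. These numbers have polynomial encoding length, and for $1\le i\le d$,
$$\gcd(r_i,q_i)=1,\qquad q_{i+1}\ge Qq_i,\qquad|q_i\beta-r_i|\le\frac1{Qq_i}.\tag{9}$$

Given rationals $\xi_1,\dots,\xi_d$, we can compute a rational $\gamma$ with $\|q_i\gamma-\xi_i\|\le1/Q$ for all $i$. To do so, start with $\gamma_0=0$, and let $\gamma_i$ be a number nearest to $\gamma_{i-1}$ with $q_i\gamma_i-\xi_i\in\mathbb Z$. Then $\gamma=\gamma_d$ works, because $q_i|\gamma_d-\gamma_i|\le\frac12\sum_{l\ge1}Q^{-l}\le1/Q$.

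Let $\gamma$ and $\gamma'$ be the results for $\xi_i=1/p_i$ and for $\xi_i=-a_i/p_i$, respectively. Then $\theta(j)=\gamma j+\gamma'$ satisfies
$$\left\|q_i\theta(j)-\frac{j-a_i}{p_i}\right\|\le\frac LQ\qquad(j=0,\dots,L-1,\ \ i=1,\dots,d).\tag{10}$$

Put $R=q_d+1$ and $\sigma=1/(Qq_d)$. On $[0,q_d]$, define the positive convex function
$$\eta(\tau)=\max_{1\le i\le d}\ \frac{\delta}{q_i}\Big(2-\frac{\tau}{q_i}\Big).$$
The continuous variable is $t$. We use three families of intervals, with $0\le j\le L-1$:

| Integer part $s$ | Feasible values of $t$ |
|---|---|
| $(w,j,0)$, $w\in\mathbb Z$ | $B_{w,j}=\{jR+\tau:\ 0\le\tau\le q_d,\ \eta(\tau)\le\theta(j)+\beta\tau-w\le1-\eta(\tau)\}$ |
| $(w,0,1)$, $0\le w\le LR-1$ | $C_w=[w+\sigma,\ w+1-\sigma]$ |
| $(j,1,1)$ | $A_j=[jR,\ jR+q_d]$ |

With real indices, each row describes a polytope in $\mathbb R^4$. Let $P$ be the convex hull of all three, and let $P'$ be the convex hull of the first two. Both can be described by inequalities in polynomial time, as the dimension is fixed. Taking the faces $s_3=0$ and $s_3=1$, and within the latter the faces $s_2=0$ and $s_2=1$, shows that the hulls add no feasible solutions (compare Nguyen and Pak 2020, Lemma 4.4).

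The objective is
$$z(s,t)=(t,\ H(s)-t),\qquad H(s)=\frac{\sigma\,(s_2+Ls_3)}{2(L+1)}.$$

**Proposition 4.** *The BOMIPs over $P$ and $P'$ satisfy $\kappa(P)-\kappa(P')=\Gamma$.*

*Proof.* A solution $(s',t')$ dominates $(s,t)$ exactly when $H(s')<H(s)$ and $0\le t-t'\le H(s)-H(s')$. We have $H=\sigma/2$ on the family $A$, and $0\le H<\sigma/2$ on the other two. So the slices $A_j$ dominate nothing, and $\kappa(P)-\kappa(P')$ counts the efficient $A_j$. Observe also that, for $0\le\tau\le q_d$,
$$jR+\tau\in\bigcup_wB_{w,j}\iff\|\theta(j)+\beta\tau\|\ge\eta(\tau).\tag{11}$$

Suppose first that $j\equiv a_i\pmod{p_i}$. By (10), $\theta(j)$ is within $L/(Qq_i)$ of a fraction $e/q_i$ with $e\in\mathbb Z$. Choose an integer $\tau\in[0,q_i)$ with $r_i\tau\equiv-e\pmod{q_i}$. By (9), $\|\theta(j)+\beta\tau\|\le(L+1)/(Qq_i)$. Hence every $\tau'\in[\tau-\sigma/2,\tau]$ with $\tau'\ge0$ satisfies
$$\|\theta(j)+\beta\tau'\|\le\frac{L+2}{Qq_i}<\frac\delta{q_i}\le\eta(\tau').$$
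By (11), the interval $[jR+\tau-\sigma/2,\ jR+\tau]$ meets no $B_{w,j}$. It meets no $B_{w,j'}$ with $j'\ne j$, since that set lies in $[j'R,\ j'R+R-1]$. It meets no $C_w$, since $jR+\tau$ is an integer. So the point $t=jR+\tau$ of $A_j$ is efficient.

Conversely, let the point $t=jR+\tau$ of $A_j$ be efficient. It lies in no $C_w$, so $\tau$ is within $\sigma$ of an integer $\tau_0\ge0$. It lies in no $B_{w,j}$, so by (11) there is an $i$ with
$$\|\theta(j)+\beta\tau\|<\frac\delta{q_i}\Big(2-\frac\tau{q_i}\Big).$$
It follows that $\tau_0\le2q_i$ and $\|q_i\theta(j)+q_i\beta\tau\|<2\delta$. By (9),
$$\|q_i\beta\tau\|\le\tau_0|q_i\beta-r_i|+q_i\sigma\le3/Q.$$
With (10), this gives $\|(j-a_i)/p_i\|<2\delta+(L+3)/Q=3\delta$. So $j$ is covered. ■

## 6 Complexity of Counting Slices

**Theorem 3.** *Fix $k$ and $m$. If $k\le1$, or $m=0$, or $(k,m)=(2,1)$, then $\kappa$ can be computed in polynomial time. In all other cases, computing $\kappa$ is #P-complete under polynomial-time Turing reductions.*

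*Proof.* The polynomial cases are Propositions 1 and 2. The problem is in #P by the membership test of Theorem 2. Propositions 3 and 4 give hardness for $(k,m)=(2,2)$ and $(3,1)$. Adding variables fixed at zero gives hardness in all remaining cases. ■

**Corollary 2.** *For fixed $k\ge2$ and $m\ge2$, it is coNP-complete to decide whether every nonempty slice is efficient.*

*Proof.* A nonempty slice that is not efficient is a certificate that can be checked by Theorem 2. In (8), all slices are efficient exactly when $\Gamma=L$, that is, when the encoded formula is unsatisfiable. ■

The arguments of Section 4 apply unchanged to any fixed number of objectives, and the instances of Section 5 can be padded with zero objectives. Theorems 2 and 3 therefore hold for every fixed number of objectives, at least two. The degrees of our polynomial time bounds depend on $k$ and $m$, and we make no claim about practical running times.

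To summarize, in fixed dimension the quantity $n$ that governs the work of the Boxed Line Method can be computed in polynomial time before the method is run. The smaller quantity $\kappa$ can be approximated, but computing it exactly is #P-complete with as few as four variables. By Corollary 1, the difficulty comes from slices that contribute many segments to the frontier.
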